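# Replicable Reinforcement Learning Reduces to Ordinary Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm is replicable if two runs that share a random seed, but not their data, almost always return the same output. In reinforcement learning (RL) with function approximation, efficient replicable algorithms have been obtained for linear Markov decision processes (MDPs) by rebuilding a particular learner from replicable parts. We show that no rebuilding is needed. Take any class of MDPs that has linear optimal action values and is closed under starting in mid-episode. Every learner for the class can be made replicable in polynomial time, as a black box, and an $\varepsilon^{-2}$ sample complexity is preserved. A variant needs no shared seed and, in dimension $d$ and horizon $H$, returns one of at most $dH+1$ policies, which is nearly optimal. The reduction extends to learned features, including low-rank MDPs, given a regression oracle with weight decay toward a shared random point. We also prove that a plain regression oracle is not enough and that the closure condition cannot be dropped.

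## 1 Introduction

Two runs of an RL algorithm in one environment can end with different policies, even when both earn nearly optimal reward. An audit of one policy then says little about the other. Impagliazzo et al. [ILPS22] proposed a strict remedy: with the internal randomness fixed, two runs on independent data should give identical outputs, except with probability $\rho$.

This guarantee is attainable in tabular MDPs [EHKS23, KVYZ23, HLYY25]. Eaton et al. [E+25] took it beyond the tabular setting. They built a replicable version of LSVI-UCB for linear MDPs that uses $\tilde O(d^{56}H^{62}/(\rho^2\varepsilon^{44}))$ episodes. They asked whether the overhead can be made small, and whether replicability is possible when the features must be learned, as in low-rank MDPs. Their method makes each round of exploration replicable and then redoes the regret analysis, so every new model or learner calls for a new proof. The larger question is whether efficient RL with function approximation *always* implies efficient replicable RL.

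We answer this question with a reduction that leaves the learner untouched. The policy that a learner returns is unstable, but its value is close to the optimal value, which is the same in every run. We therefore start the learner in the middle of an episode and use its returns as regression labels for the preceding action. The contributions are the following.

1. **A polynomial-time equivalence.** For classes with linear $Q^*$ that are closed under restarts, replicable RL reduces to ordinary RL (Theorem 4.1). For linear MDPs this gives $\tilde O(d^8H^9/(\rho^2\varepsilon^2))$ episodes. It also gives, to our knowledge, the first efficient replicable algorithm under linear Bellman completeness.
2. **Almost no shared randomness.** Without a seed, the output can be confined to $dH+1$ policies, and $(d-1)H$ is impossible. With $O(\log(dH/\rho))$ shared bits, two runs agree even if they use different learners (Theorem 4.3).
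3. **Learned features.** For general function classes the reduction needs only $H$ calls to a regression oracle with randomly anchored weight decay (Theorem 4.4). With a plain regression oracle, replicability can require exponential time (Theorem 4.5).

## 2 Preliminaries

An episodic MDP $M$ has disjoint layers of states $\mathcal S_1,\dots,\mathcal S_H$ and $A\ge2$ actions. Its transitions, rewards and initial distribution $q$ are unknown. Rewards are nonnegative and sum to at most $1$ along every trajectory. Rewards in $[0,1]$ take this form after division by $H$.

Write $\Delta_M(\pi)=\mathbb E_{s\sim q}[V^*(s)-V^\pi(s)]$, and call $\pi$ *$\varepsilon$-optimal* if $\Delta_M(\pi)\le\varepsilon$. The performance difference identity [KL02] states that

$$\Delta_M(\pi)=\sum_{h=1}^H\mathbb E^\pi\big[V^*(s_h)-Q^*(s_h,a_h)\big].\tag{1}$$

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|z\|_\Lambda=(z^\top\Lambda z)^{1/2}$. We write $\bar x=x/\|x\|$, with $\bar 0=0$. The symbol $\tilde O$ hides logarithmic factors. Running time counts arithmetic operations, matrix square roots and feature evaluations. Ties are broken by a fixed rule.

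### 2.1 Linear action values and restarts

**Assumption 2.1 (Linear $Q^*$).** There are a known map $\phi$ into the unit ball of $\mathbb R^d$, a known $B\ge1$, and unknown vectors $\theta_h^*$ with $\|\theta^*_h\|\le B$, such that $Q^*(s,a)=\langle\phi(s,a),\theta^*_h\rangle$ for all $s\in\mathcal S_h$ and all $a$.

This assumption alone does not make RL tractable [WSG22]. Most tractable linear models imply it.

**Definition 2.2 (Restart).** Let $\sigma$ be a possibly randomized Markov policy and let $1\le h<H$. The restart $M[\sigma,h]$ consists of layers $h+1,\dots,H$ of $M$, with the law of $s_{h+1}$ under $\sigma$ as its initial distribution. A class $\mathcal M$ of MDPs of horizon at most $H$ is *closed under restarts* if it contains all restarts of its members.

One episode of $M$ simulates one episode of $M[\sigma,h]$, so no simulator is required. A class is closed if it is defined layer by layer through conditions on transitions, rewards, values and features, with no condition on $q$. Linear MDPs, linear Bellman complete MDPs, linearly $Q^\pi$-realizable MDPs and low-rank MDPs are all of this kind.

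**Definition 2.3 (Learner).** A learner for $\mathcal M$ takes an accuracy $\eta$, interacts with any $M\in\mathcal M$ for at most $n(\eta)$ episodes, and returns a policy $\hat\pi$ with $\mathbb E[\Delta_M(\hat\pi)^2]\le\eta^2$. The policy may be randomized and history dependent. The learner is *efficient* if it and its policy run in polynomial time.

A PAC algorithm with accuracy $\eta/2$ and failure probability $\eta^2/2$ is such a learner.

### 2.2 Replicability

**Definition 2.4 (after [ILPS22]).** An algorithm *replicably $(\varepsilon,\rho)$-solves* $\mathcal M$ if the following holds for every $M\in\mathcal M$. Two runs that share a random string $r$, and are otherwise independent, return the same $\varepsilon$-optimal policy with probability at least $1-\rho$.

Our algorithms also toss private coins. By Jensen's inequality, moving these coins into $r$ can only increase the probability of agreement, so the algorithms are $\rho$-replicable in the original sense.

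A separate failure probability $\delta\ll\rho$ is easy to add. Run an $(\varepsilon,\delta)$-PAC algorithm as well, and evaluate both policies to within $\varepsilon/2$ with confidence $1-\delta$. Keep the replicable policy unless its estimate is lower by more than $2\varepsilon$. The result is $4\varepsilon$-optimal with probability $1-2\delta$ and is $(\rho+2\delta)$-replicable.

We say that a procedure *tracks* an *ideal output* with error $\rho$ if the ideal output is determined by $r$ and the data distribution, and the procedure returns it with probability at least $1-\rho$. Two runs then agree with probability at least $1-2\rho$. Tracking errors add along an adaptive sequence of calls that use fresh parts of $r$, because every call up to the first deviation receives its ideal input.

We use the randomized rounding of [ILPS22]. For $v\in\mathbb R^m$, let $\mathrm{Round}_\tau(v)$ move each coordinate $v_i$ to the nearest point of $\xi_i+\alpha\mathbb Z$. Here $\alpha=2\tau/\sqrt m$, and the shifts $\xi_i\in[0,\alpha)$ are uniform and drawn from $r$.

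**Lemma 2.5.** *Always $\|\mathrm{Round}_\tau(v)-v\|\le\tau$. For fixed $v,v'$,*
$$\Pr[\mathrm{Round}_\tau(v)\ne\mathrm{Round}_\tau(v')]\le m\|v-v'\|/(2\tau).$$

*Proof.* Each coordinate moves by at most $\alpha/2$. A cell boundary separates $v_i$ from $v_i'$ with probability at most $|v_i-v_i'|/\alpha$, and $\|v-v'\|_1\le\sqrt m\|v-v'\|$. ∎

## 3 Replicable tools for regression

The reduction needs one regression procedure for known features and another for learned features. Neither involves an MDP.

### 3.1 Replicable linear regression with biased labels

Our labels come from imperfect policies, so they are biased, and the bias is small only on average. An average bias of $\eta$ can move the least-squares predictions by order $\sqrt\eta$ on average, which would square the accuracy required of the learner. We avoid this loss by weighting the examples in the manner of $\ell_1$ Lewis weights [Lew78, CP15].

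**Assumption 3.1 (Biased batches).** The random vector $z\in\mathbb R^d$ satisfies $\|z\|\le1$ and $\langle z,\theta^*\rangle\in[0,1]$, where $\|\theta^*\|\le B$ and $B\ge1$. Independent unlabeled copies of $z$ are available, as are independent, identically distributed labeled batches. A batch first draws a hidden variable $\omega$. It then draws pairs $(z,y)$ that are i.i.d. given $\omega$, with $y\in[0,1]$ and with the law of $z$ unaffected by $\omega$. The average bias
$$b(\omega)=\mathbb E_z\big|\mathbb E[y\mid z,\omega]-\langle z,\theta^*\rangle\big|$$
satisfies $\mathbb E[b(\omega)^2]\le\eta^2$.

> **Algorithm 1: R-Lewis-Regression$(\eta,\rho)$**
>
> 1. Set $\lambda=\eta^2/B^2$, $J=\lceil\log_2(4/\lambda)\rceil$ and $\Lambda=4I$. Throughout, $x=\Lambda^{-1/2}z$ for the current $\Lambda$.
> 2. Repeat $J$ times:
>    - From $m_0=\lceil64J^2d^5B/(\eta\rho^2)\rceil$ fresh unlabeled samples, form $\hat W=\lambda\Lambda^{-1}+\operatorname{avg}(\bar xx^\top)$.
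>    - Apply $\mathrm{Round}_{1/8}$ to $\hat W$ as a vector in $\mathbb R^{d^2}$, and let $W'$ be the symmetric part of the result.
>    - Replace $\Lambda$ by $\Lambda^{1/2}(W'+I/8)\Lambda^{1/2}$.
> 3. Draw $k=\lceil(60d/\rho)^2\rceil$ batches of size $m=\lceil\eta^{-2}+dB/\eta\rceil$. From them form $\hat W=\lambda\Lambda^{-1}+\operatorname{avg}(\bar xx^\top)$ and $\hat g=\operatorname{avg}(\bar xy)$.
> 4. Return $\Lambda^{-1/2}\,\mathrm{Round}_\eta(\hat W^{-1}\hat g)$.

**Theorem 3.2.** *Let $\eta,\rho\in(0,1)$ and suppose Assumption 3.1 holds. Algorithm 1 tracks, with error $\rho$, an ideal output $\theta^\circ$ that always satisfies*
$$\mathbb E_z|\langle z,\theta^\circ-\theta^*\rangle|\le10\sqrt d\,\eta.$$

Step 2 is a damped and rounded form of the fixed-point iteration of Cohen and Peng [CP15]. Its use as a preconditioner resembles private covariance estimation [KLSU19]. It gives both runs the same coordinates, and in these coordinates the linear system of Step 4 is well conditioned. Each label is multiplied by a vector of length at most one, so the bias enters linearly. The proof is in Appendix A.

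### 3.2 Replicable nonlinear regression

Rounding a minimizer fails for nonconvex losses, since two runs may find distant minimizers. We break such ties inside the objective. Let $\Theta\subseteq\{-K,\dots,K\}^p$, with $K\ge1$, be a set of quantized weight vectors. Let each $f_\theta$ take values in $[0,1]$.

**Definition 3.3 (Anchored oracle).** Given examples $(x_i,y_i)$, numbers $\lambda,\gamma>0$ and an anchor $\theta_0\in\mathbb R^p$, the oracle returns any $\theta\in\Theta$ that minimizes
$$\operatorname{avg}_i\,(f_\theta(x_i)-y_i)^2+\lambda\|\theta-\theta_0\|^2$$
to within $\gamma/4$.

The oracle may choose adversarially among its valid answers.

**Theorem 3.4.** *Let $\kappa,\rho\in(0,1)$, and let $\mathcal L(\theta)=\mathbb E(f_\theta(x)-y)^2$ for an arbitrary distribution with $y\in[0,1]$. Set $\lambda=\kappa/(4pK^2)$ and $\gamma=\lambda\rho/(2p)$, and use $r$ to draw $\theta_0$ uniformly from $[-K,K]^p$. One oracle call on $\lceil8\gamma^{-2}\ln(4|\Theta|/\rho)\rceil$ i.i.d. examples tracks, with error $\rho$, an ideal output $\theta^\circ$ that always satisfies $\mathcal L(\theta^\circ)\le\min_\Theta\mathcal L+\kappa$.*

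This is an application of the isolation lemma [MVV87, KS01]. A related perturbation gives differential privacy in nonconvex optimization [NRVW20]. The proof is in Appendix B.

## 4 Replicable RL with function approximation

### 4.1 Replicable RL with linear features

For each state $s$, compute a 2-approximate barycentric spanner [AK08] by a fixed polynomial-time procedure. This is a nonempty set $D(s)$ of at most $d$ actions such that every $\phi(s,a)$ is a combination of their features with coefficients in $[-2,2]$. For $a$ uniform in $D(s)$ and every $v$, it follows that

$$\max_{a'}|\langle\phi(s,a'),v\rangle|\le2d\;\mathbb E_{a\sim D(s)}|\langle\phi(s,a),v\rangle|.\tag{2}$$

Algorithm 2 fixes the policy one layer at a time, from first to last.

> **Algorithm 2: R-Restart$(\varepsilon,\rho)$**
>
> Set $\eta=\varepsilon/(40Hd^{3/2})$. For $h=1,\dots,H$:
>
> 1. Let $\sigma_h$ follow $\pi_1,\dots,\pi_{h-1}$ and then choose $a_h$ uniformly from $D(s_h)$. An unlabeled sample is $z=\phi(s_h,a_h)$ under $\sigma_h$.
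> 2. To produce a batch, run the learner afresh on $M[\sigma_h,h]$ with accuracy $\eta$ and obtain $\hat\pi$. Each example of the batch is a new episode that follows $\sigma_h$ and then $\hat\pi$. Its input is $z=\phi(s_h,a_h)$ and its label is the total reward from step $h$ on. For $h=H$ the learner is not needed.
> 3. Let $\theta_h$ be the output of R-Lewis-Regression$(\eta,\rho/(2H))$ on this source, and set $\pi_h(s)=\arg\max_a\langle\phi(s,a),\theta_h\rangle$.
>
> Return $\pi=(\pi_1,\dots,\pi_H)$.

**Theorem 4.1 (Main theorem).** *Let $\mathcal M$ satisfy Assumption 2.1 and be closed under restarts, and let $\varepsilon,\rho\in(0,1)$. Given any learner for $\mathcal M$, Algorithm 2 replicably $(\varepsilon,\rho)$-solves $\mathcal M$. It calls the learner $O(d^2H^3/\rho^2)$ times with accuracy $\eta=\varepsilon/(40Hd^{3/2})$, and uses*
$$\tilde O\left(\frac{d^2H^3}{\rho^2}\Big(n(\eta)+\frac1{\eta^2}+\frac{d^3B}{\eta}\Big)\right)$$
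*episodes in total. If the learner is efficient, the algorithm runs in polynomial time.*

The proof rests on the sign of the bias. No policy has value above $V^*$ at any state, so label errors at different states cannot cancel. Their average absolute size therefore *equals* the learner's suboptimality in the restart. By (1), accuracy at layer $h$ is needed only under the state distribution of the layers already fixed. Errors then add over layers instead of multiplying. The proof is in Appendix C.

**Corollary 4.2.** *Take rewards in $[0,1]$ at each step, and measure $\varepsilon$ on that scale. The following classes can be replicably $(\varepsilon,\rho)$-solved in polynomial time.*

1. *Linear MDPs, normalized as in [JYWJ20, E+25], with $\tilde O(d^8H^9/(\rho^2\varepsilon^2))$ episodes.*
2. *Linear Bellman complete MDPs with coefficient bound $B$ in the sense of [Fan26], with $\tilde O(\mathrm{poly}(d,H,B)/(\rho^2\varepsilon^2))$ episodes.*

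The dependence on $\rho$ and $\varepsilon$ is optimal up to logarithms, since it is necessary in tabular MDPs [HLYY25]. The theorem applies equally to learners that are only sample efficient, such as the one for linear $Q^\pi$-realizability [WGS23].

### 4.2 Replicable RL without a shared seed

Without a shared seed, one asks that the output lie in a short list determined by the environment [DPVV23, CMY23]. Algorithm 2 does not give a short list directly. Each rounding changes all later state distributions, so the possibilities can multiply over the layers. The next result rounds only once.

**Theorem 4.3.** *Assume the hypotheses of Theorem 4.1, and let $\delta\in(0,1/2)$.*

1. *There is an algorithm with no shared randomness such that, for each $M\in\mathcal M$, some list of at most $dH+1$ policies, all $\varepsilon$-optimal, contains its output with probability at least $1-\delta$. The list does not depend on the learner.*
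2. *There is an algorithm that replicably $(\varepsilon,\rho)$-solves $\mathcal M$ with $\lceil\log_2(2dH/\rho)\rceil$ shared bits, even if the two runs use different learners.*

*In both cases the number of learner calls, their inverse accuracy, and the additional episodes and time are polynomial in $d,H,A,B,1/\varepsilon$, and in $\log(1/\delta)$ or $1/\rho$ respectively. The outputs are randomized Markov policies.*

3. *Let $d\ge2$, $\varepsilon<1/(2dH)$ and $\delta<1/(dH+1)$. No algorithm that uses a bounded number of episodes and returns Markov policies achieves part 1 with lists of size $(d-1)H$, even for linear MDPs.*

The Boltzmann policy of the true $Q^*$ depends only on $M$. Restarts let us simulate it to any inverse-polynomial accuracy in total variation. Ridge regression under its state distributions defines a single vector in $\mathbb R^{dH}$, which every run can estimate and then round. The proof is in Appendix D.

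### 4.3 Replicable RL with learned features

Now let $f_\theta(s,a)$ be an arbitrary class as in Section 3.2, for example a network with quantized weights.

**Theorem 4.4.** *Let $\mathcal M$ be closed under restarts, let $\varepsilon,\rho\in(0,1)$, and set $\eta=\varepsilon/(8H\sqrt A)$. Suppose that for each $M\in\mathcal M$ and each layer, some $f_\theta$ is uniformly within $\eta$ of $Q^*$ on that layer. Given any learner for $\mathcal M$, the class can be replicably $(\varepsilon,\rho)$-solved with $H$ calls to the anchored oracle and*
$$\tilde O\big(p^5K^4H^3/(\rho^2\eta^4)\big)$$
*episodes and learner calls, each call having accuracy $\eta^2$. The remaining work takes polynomial time, and the two runs return identical weights.*

A low-rank MDP is a linear MDP whose feature map is an unknown member of a known finite class $\Phi$. After rescaling, $Q^*=\langle\phi^*,w_h\rangle$ with $\|w_h\|\le2\sqrt d$ [JYWJ20]. Encode the index of $\phi$ and a discretized $w$ in binary, and clip predictions to $[0,1]$. The hypothesis of Theorem 4.4 then holds with $K=1$ and $p=O(\log|\Phi|+d\log(d/\eta))$.

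Hence every oracle-efficient learner for low-rank MDPs, such as that of [MBFR23], becomes replicable at polynomial cost, using its own oracles and $H$ anchored calls. The features in the returned policy are replicated too. This answers the feature learning question of [E+25], given the anchored oracle. Some strengthening of plain regression is unavoidable.

**Theorem 4.5.** *For all large $p$ there is a family of one-step, two-action MDPs with the following properties. Each comes with a class of $2^p+1$ candidate features $f_\theta$ that contains $Q^*$ and is accessed by evaluation queries.*

1. *All prediction patterns of the class on any $m$ examples can be listed with $O(m^2)$ evaluations. Thus plain regression can be solved exactly, and ordinary RL takes polynomial time.*
2. *Suppose an algorithm replicably $(1/4,1/2)$-solves the family with at most $T$ episodes and $T$ evaluations, and its policy computes action probabilities with at most $T$ evaluations. Then $T=2^{\Omega(p)}$. This holds even if the two policies need only be equal as functions.*

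The construction is an idealized form of the encrypted thresholds that Bun and Zhandry [BZ16] used to prove hardness of private learning. We follow their tracing argument. Both theorems are proved in Appendix E.

### 4.4 Limitations

The powers of $d$ and $H$ in Theorem 4.1 are not optimized. Only the returned policy is replicated, while the exploratory policies vary between runs. Theorem 4.4 assumes approximate global minimization, which gradient descent need not deliver. Finally, the reduction needs a learner that works on restarts, and this condition cannot simply be removed (Appendix F).

**Proposition 4.6.** *There is a class satisfying Assumption 2.1 in which one episode suffices to find an optimal policy, but which cannot be replicably $(\varepsilon,1/10)$-solved with $\mathrm{poly}(d,H,A,B,1/\varepsilon)$ episodes.*

## 5 Related work

**RL with function approximation.** Efficient learners are known for linear MDPs [JYWJ20] and under linear Bellman completeness, first for few actions [GM24] and recently for arbitrary finite action sets [Fan26]. We use such results as black boxes. Training one layer at a time is the forward algorithm of imitation learning [RB10], and labeling an action by an expert's subsequent return comes from [RB14]. Here a restarted learner takes the place of the expert.

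**Replicability.** The closest work is [E+25]. For tabular MDPs, Hopkins et al. [HLYY25] already separate a non-replicable exploration process from a replicable decision, by rounding a set of states found by a specific Q-learning agent. Theorem 4.1 achieves such a separation for arbitrary learners and large state spaces. In the batch setting, general transformations are known from differential privacy to replicability, but they are not efficient in general [B+23]. Sharper composition of replicable procedures is studied in [B+26]. List replicability was introduced in [DPVV23, CMY23] and studied for tabular RL in [Z+25]. The rounding step and the topological lower bound in Theorem 4.3 follow that line of work. What is new there is the reduction of RL to estimating one vector.

## 6 Conclusion and future work

For classes that have linear $Q^*$ and are closed under restarts, replicable and ordinary RL are equivalent up to polynomial factors in both samples and time. Future progress on these classes therefore carries over to replicable RL. With learned features, the only additional ingredient needed is a replicable regression step.

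The best possible overhead of a polynomial-time reduction remains open. So does the question of whether local training with a shared anchor has any of the stability that Theorem 3.4 gives to global minimization.

## A Proofs of Section 3.1

In every run, $W'+I/8\succeq\hat W\succeq\lambda\Lambda^{-1}$. Thus $\Lambda\succeq\lambda I$ throughout, and Algorithm 1 is well defined. The *ideal run* replaces each empirical average by its expectation and uses the same rounding shifts. Its output is $\theta^\circ$.

### A.1 The preconditioner

For $\Lambda\succ0$ define
$$F(\Lambda)=\lambda I+\mathbb E\big[zz^\top/\|z\|_{\Lambda^{-1}}\big],$$
where the ratio is $0$ at $z=0$. The expectation of $\hat W$ is
$$W=\lambda\Lambda^{-1}+\mathbb E[\bar xx^\top]=\Lambda^{-1/2}F(\Lambda)\Lambda^{-1/2}.$$

**Lemma A.1.** *At every stage of the ideal run, $\mathbb E\|x\|\le d$ and $\mathbb E\|x\|^2\le dB/\eta$. After Step 2, $I/3\preceq W\preceq2I$.*

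*Proof.* The map $F$ is continuous and monotone in the semidefinite order, and $F(c\Lambda)\preceq\sqrt c\,F(\Lambda)$ for $c\ge1$. Also $F(4I)\preceq(\lambda+2)I\preceq4I$. The iterates of $F$ from $4I$ therefore decrease to a fixed point $\Lambda_*$ with $\lambda I\preceq\Lambda_*\preceq4I$.

Let $\Lambda_0,\dots,\Lambda_J$ be the ideal iterates. Rounding and symmetrizing change $W$ by at most $1/8$ in operator norm, so
$$F(\Lambda_j)\preceq\Lambda_{j+1}\preceq F(\Lambda_j)+\Lambda_j/4.$$
Suppose $\Lambda_*\preceq\Lambda_j\preceq c\Lambda_*$. Since $\sqrt c\le1+c/4$,
$$\Lambda_*\preceq\Lambda_{j+1}\preceq(\sqrt c+c/4)\Lambda_*\preceq(1+c/2)\Lambda_*.$$
Starting from $c=4/\lambda$, induction gives $\Lambda_*\preceq\Lambda_j\preceq(2+2^{-j}\cdot4/\lambda)\Lambda_*$. In particular $\Lambda_J\preceq3\Lambda_*$, and
$$\Lambda_J/3\preceq\Lambda_*\preceq F(\Lambda_J)\preceq\sqrt3\,\Lambda_*\preceq2\Lambda_J.$$
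This proves the claim about $W$. Finally,
$$\mathbb E\|z\|_{\Lambda_j^{-1}}\le\mathbb E\|z\|_{\Lambda_*^{-1}}\le\operatorname{tr}\big(\Lambda_*^{-1}F(\Lambda_*)\big)=d,$$
and $\|x\|\le\lambda^{-1/2}=B/\eta$ gives the second-moment bound. ∎

### A.2 Proof of Theorem 3.2

*Accuracy.* Take $\Lambda=\Lambda_J$ from the ideal run, and put
$$u^*=\Lambda^{1/2}\theta^*,\qquad g=\mathbb E[\bar xy],\qquad u=W^{-1}g,\qquad e=\bar x\,(y-\langle z,\theta^*\rangle).$$
Then $\|e\|\le1$ and $\|\mathbb E[e\mid\omega]\|\le b(\omega)$. Because $\langle x,u^*\rangle=\langle z,\theta^*\rangle$,

$$W(u-u^*)=\mathbb E[e]-\lambda\Lambda^{-1/2}\theta^*.\tag{3}$$

The right side has norm at most $\eta+\sqrt\lambda B=2\eta$, so $\|u-u^*\|\le6\eta$. Hence $v=\mathrm{Round}_\eta(u)-u^*$ has norm at most $7\eta$. By Cauchy–Schwarz and Lemma A.1,
$$\mathbb E|\langle z,\theta^\circ-\theta^*\rangle|=\mathbb E|\langle x,v\rangle|\le(\mathbb E\|x\|)^{1/2}(v^\top Wv)^{1/2}\le7\sqrt{2d}\,\eta\le10\sqrt d\,\eta.$$

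*Tracking in Step 2.* Suppose the real run has followed the ideal run so far. Since $\|\bar xx^\top\|_F=\|x\|$, we have $\mathbb E\|\hat W-W\|_F^2\le dB/(\eta m_0)$. By Lemma 2.5, the next iterate deviates with probability at most
$$4d^2\sqrt{dB/(\eta m_0)}\le\rho/(2J).$$
Step 2 therefore contributes at most $\rho/2$.

*Tracking in Steps 3 and 4.* The $km$ inputs are i.i.d. and $m\ge dB/\eta$, so $\mathbb E\|\hat W-W\|_F^2\le1/k$.

Conditioning on $\omega$ shows that the mean of $e$ over one batch has second moment at most $\mathbb E[b(\omega)^2]+1/m\le2\eta^2$. The batches are independent, so $\zeta=\operatorname{avg}(e)-\mathbb E[e]$ satisfies $\mathbb E\|\zeta\|^2\le2\eta^2/k$.

Let $\hat u=\hat W^{-1}\hat g$. Subtracting (3) from its empirical counterpart gives
$$\hat W(\hat u-u)=\zeta-(\hat W-W)(u-u^*).$$
Except with probability $6/\sqrt k$, we have $\|\hat W-W\|_F\le1/6$ and hence $\hat W\succeq I/6$. In that case
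$$\|\hat u-u\|\le6\|\zeta\|+36\eta\|\hat W-W\|_F.$$
The right side has expectation at most $45\eta/\sqrt k$. By Lemma 2.5, the last rounding deviates with probability at most $(6+22.5d)/\sqrt k\le\rho/2$. ∎

## B Proofs of Section 3.2

*Proof of Theorem 3.4.* Let $\theta^\circ$ minimize $\Psi(\theta)=\mathcal L(\theta)+\lambda\|\theta-\theta_0\|^2$. The penalty lies in $[0,4\lambda pK^2]=[0,\kappa]$, which proves accuracy.

We bound the probability that some $\theta'\ne\theta^\circ$ has $\Psi(\theta')\le\Psi(\theta^\circ)+\gamma$. Fix a coordinate $i$ and all coordinates of the anchor except $t=\theta_{0,i}$. For each attainable value $j$, the function
$$\min\{\Psi(\theta):\theta_i=j\}-\lambda t^2$$
is affine in $t$ with slope $-2\lambda j$. The lower envelope of these lines has at most $2K$ breakpoints.

Suppose such a $\theta'$ differs from $\theta^\circ$ in coordinate $i$. Then at $t$ a second line is within $\gamma$ of the lowest one. Their slopes differ by at least $2\lambda$, so they cross within distance $\gamma/(2\lambda)$ of $t$, and the envelope has a breakpoint within that distance. As $t$ is uniform on an interval of length $2K$, this has probability at most $\gamma/\lambda$. A union bound over $i$ gives $p\gamma/\lambda=\rho/2$.

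By Hoeffding's inequality, all empirical losses are within $\gamma/4$ of their expectations, except with probability $\rho/2$. The oracle's answer then has $\Psi$-value at most $\Psi(\theta^\circ)+3\gamma/4$. Outside the two exceptional events it equals $\theta^\circ$. ∎

## C Proofs of Section 4.1

### C.1 Proof of Theorem 4.1

Fix $h$ and any $\pi_1,\dots,\pi_{h-1}$. We verify Assumption 3.1 with $\omega=\hat\pi$ and $\theta^*=\theta_h^*$. The law of $z$ is determined by $\sigma_h$ and does not involve $\hat\pi$. Labels lie in $[0,1]$, as does $\langle z,\theta_h^*\rangle=Q^*(s_h,a_h)$.

For $h=H$ the labels are unbiased. For $h<H$, the Bellman equation gives
$$Q^*(s_h,a_h)-\mathbb E[y\mid s_h,a_h,\hat\pi]=\mathbb E\big[V^*(s_{h+1})-V^{\hat\pi}(s_{h+1})\mid s_h,a_h,\hat\pi\big]\ge0.$$
Since this quantity is nonnegative, averaging it gives
$$b(\hat\pi)=\Delta_{M[\sigma_h,h]}(\hat\pi).$$
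The restart belongs to $\mathcal M$, so $\mathbb E[b(\hat\pi)^2]\le\eta^2$.

Define ideal weights recursively: $\theta^\circ_h$ is the ideal output of Theorem 3.2 when the earlier layers are greedy for $\theta^\circ_1,\dots,\theta^\circ_{h-1}$. Let $\pi^\circ$ be the resulting greedy policy. For a fixed learner it depends only on $M$ and $r$. A run returns $\pi^\circ$ except with probability $H\cdot\rho/(2H)$, so two runs both return it with probability at least $1-\rho$.

The state $s_h$ has the same law under $\pi^\circ$ as under the ideal $\sigma_h$. By (2) and Theorem 3.2,

$$\mathbb E^{\pi^\circ}\max_a|\langle\phi(s_h,a),\theta_h^\circ-\theta^*_h\rangle|\le20d^{3/2}\eta.\tag{4}$$

A greedy action loses at most twice the maximum in (4). By (1), $\Delta_M(\pi^\circ)\le40Hd^{3/2}\eta=\varepsilon$.

Each layer uses at most $k=O(d^2H^2/\rho^2)$ learner calls, together with $km$ labeled episodes and $Jm_0=\tilde O(d^5BH^2/(\eta\rho^2))$ unlabeled episodes. Summing over layers gives the stated bound. The other work is linear algebra, spanner computation and policy execution. ∎

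### C.2 Proof of Corollary 4.2

After rescaling the rewards, $\eta=\varepsilon/(40H^2d^{3/2})$.

In a linear MDP, Assumption 2.1 holds with $B=2\sqrt d$. LSVI-UCB runs in polynomial time and, for arbitrary initial states, has regret $\tilde O(\sqrt{d^3H^4n})$ over $n$ episodes with high probability [JYWJ20, Theorem 3.1]. By Azuma's inequality, the uniform mixture of its policies gives a learner with $n(\eta)=\tilde O(d^3H^2/\eta^2)$ on the rescaled problem. Substitution in Theorem 4.1 proves part 1.

For part 2, linear Bellman completeness means that mean rewards and Bellman backups of linear action-value functions are linear. The coefficient bound means that a linear function bounded by $V$ has a parameter of norm at most $BV$. Both conditions pass to restarts, and they imply Assumption 2.1 after rescaling. Theorem 1.1 of [Fan26] gives a polynomial-time PAC algorithm that reaches accuracy $\varepsilon'$ in $\tilde O(H^{13}B^{10}d^{17}/\varepsilon'^2)$ episodes. Apply Theorem 4.1 to it. ∎

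## D Proofs of Section 4.2

### D.1 A vector determined by the MDP

Let $\beta=2H\ln A/\varepsilon\ge1$. For $\theta=(\theta_1,\dots,\theta_H)$ and $s\in\mathcal S_h$, define
$$\pi_\theta(a\mid s)\propto\exp\big(\beta\langle\phi(s,a),\theta_h\rangle\big),\qquad e_\theta(s)=\max_a|\langle\phi(s,a),\theta_h-\theta_h^*\rangle|.$$
The policy $\pi_{\theta^*}$ loses at most $(\ln A)/\beta$ in each term of (1), so it is $\varepsilon/2$-optimal.

Changing each logit of a softmax by at most $c$ changes its distribution by at most $c$ in total variation. Couple the trajectories of two policies until their first different action. The total variation distance between their trajectory laws then satisfies

$$\mathrm{TV}(\pi_\theta,\pi_{\theta^*})\le\beta\sum_h\mathbb E[e_\theta(s_h)],\tag{5}$$

where the expectations may be taken under either policy.

Draw $s_h$ under $\pi_{\theta^*}$, draw $a$ uniformly from $D(s_h)$, and let $z=\phi(s_h,a)$. With $\sqrt\lambda=\varepsilon/(8\beta HdB)$, put
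$$\Sigma_h=\mathbb E[zz^\top],\qquad g_h=\mathbb E[z\,Q^*(s_h,a)],\qquad w_h=(\Sigma_h+\lambda I)^{-1}g_h.$$
The vector $w=(w_1,\dots,w_H)$ does not depend on the learner.

Its block $w_h$ minimizes $\mathbb E\langle z,v-\theta^*_h\rangle^2+\lambda\|v\|^2$ over $v$. Comparison with $v=\theta_h^*$ gives $\mathbb E|\langle z,w_h-\theta_h^*\rangle|\le\sqrt\lambda B$.

Set $\alpha=B\sqrt{\lambda/d}$. If $\|\theta-w\|_\infty\le\alpha$, then (2) gives $\mathbb E^{\pi_{\theta^*}}[e_\theta(s_h)]\le4d\sqrt\lambda B$, and the right side of (5) is at most $\varepsilon/2$. Returns lie in $[0,1]$, so

$$\|\theta-w\|_\infty\le\alpha\quad\Longrightarrow\quad\pi_\theta\text{ is }\varepsilon\text{-optimal}.\tag{6}$$

**Lemma D.1.** *For $\gamma\in(0,1)$, one can compute $\hat w$ with $\|\hat w-w\|_\infty<\gamma$ with probability at least $1-\delta$. The costs are polynomial in $d,H,A,B,1/\varepsilon,1/\gamma$ and $\log(1/\delta)$.*

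*Proof.* Let $\kappa=\gamma\lambda^2/8$. Run Algorithm 2 with private coins and with the Boltzmann rule in place of the greedy rule. Use $\eta=\kappa/(20\beta Hd^{3/2})$ and tracking error $1/(10H)$ per layer.

The proof of (4) does not use greediness. So with probability at least $0.9$, the output $\hat\theta$ satisfies
$$\sum_h\mathbb E^{\pi_{\hat\theta}}[e_{\hat\theta}(s_h)]\le\kappa/\beta.$$
Condition on this event. By (5), $\mathrm{TV}(\pi_{\hat\theta},\pi_{\theta^*})\le\kappa$.

Estimate $\Sigma_h$ and $g_h$ from $N=\lceil(20H/\kappa)^2\rceil$ states drawn under $\pi_{\hat\theta}$, replacing $Q^*$ by $\langle z,\hat\theta_h\rangle$ clipped to $[0,1]$. The biases are at most $2\kappa$ and $3\kappa$, in Frobenius and Euclidean norm respectively. Each sampling error has expected norm at most $N^{-1/2}$. By Markov's inequality, all $2H$ sampling errors are at most $\kappa$ with probability at least $0.9$. Since $\|g_h\|\le1$, the plug-in estimates then satisfy
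$$\|\hat w_h-w_h\|\le4\kappa/\lambda+3\kappa/\lambda^2<\gamma.$$
The procedure succeeds with probability at least $0.8$. Take the coordinatewise median of $O(\log(1/\delta))$ independent repetitions. ∎

### D.2 Proof of Theorem 4.3

Fix an integer $R$ and let $\gamma=\alpha/(2R)$. For $j=0,\dots,R-1$, grid $j$ cuts every coordinate axis of $\mathbb R^{dH}$ at the points $j\alpha/R+\alpha\mathbb Z$. Call a grid *safe* for $v$ if every coordinate of $v$ is at distance at least $\gamma$ from its cuts. Each coordinate makes at most one grid unsafe, so at most $dH$ grids are unsafe for any $v$.

*Part 1.* Take $R=dH+1$ and compute $\hat w$ by Lemma D.1. Choose the first grid that is safe for $\hat w$, and return $\pi_\theta$ for the center $\theta$ of the cell containing $\hat w$. With probability at least $1-\delta$, this cell also contains $w$. There are only $R$ such cells, one per grid, and their centers give $\varepsilon$-optimal policies by (6).

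*Part 2.* Take $R=2^{\lceil\log_2(2dH/\rho)\rceil}$ and $\delta=\rho/4$, and choose the grid uniformly with the shared bits. It is safe for $w$ with probability at least $1-\rho/2$. If it is safe and both estimates succeed, both runs return the policy at the center of the cell of $w$.

*Part 3.* Let $D=(d-1)H$ and $v\in[-1,1]^D$. Each layer has $d-1$ states, visited uniformly whatever the earlier actions were. In state $i$ of layer $h$, action $a\in\{\pm1\}$ pays $1/H$ with probability $(1+av_{h,i})/2$, and otherwise pays $0$. This is a linear MDP with features $(a\mathbf e_i,1)/\sqrt2$.

Let the *pattern* $\chi\in\{\pm1\}^D$ of a policy record its more likely action in each state. If $v_{h,i}=-\chi_{h,i}$ for some $(h,i)$, the policy loses at least $1/(2D)>\varepsilon$.

Suppose lists of size $D$ suffice. Let $C_\chi$ be the set of $v$ at which the output has pattern $\chi$ with probability at least $(1-\delta)/D$. This threshold exceeds $\delta$. The sets $C_\chi$ cover the cube, and they are closed because the output probabilities are polynomials in $v$. Also $C_\chi$ misses each face $v_{h,i}=-\chi_{h,i}$.

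Lebesgue's covering theorem says that a finite closed cover of the $D$-cube, in which no set meets two opposite faces, has a point in at least $D+1$ sets. At that point $D+1$ patterns each have probability greater than $\delta$. All of them must occur in the list, a contradiction. ∎

## E Proofs of Section 4.3

### E.1 Proof of Theorem 4.4

Make three changes to Algorithm 2.

- Choose $a_h$ uniformly from all $A$ actions.
- Run the learner afresh, with accuracy $\eta^2$, for every example $((s_h,a_h),y)$. Given the earlier layers, the examples are then i.i.d.
- Fit $\theta_h$ by Theorem 3.4 with $\kappa=\eta^2$ and tracking error $\rho/(2H)$, and act greedily for $f_{\theta_h}$.

As in Appendix C.1, two runs both return the recursively defined ideal weights with probability at least $1-\rho$.

Fix a layer of the ideal run. Let $\|\cdot\|_2$ be the $L_2$ norm under the law of $(s_h,a_h)$, and let $\mu(s,a)=\mathbb E[y\mid s,a]$. Appendix C.1 shows that $Q^*-\mu$ lies in $[0,1]$ and has mean at most $\eta^2$. Hence $\|Q^*-\mu\|_2\le\eta$, and some $f_\theta$ is within $2\eta$ of $\mu$ in this norm.

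The squared loss equals $\|f_\theta-\mu\|_2^2$ plus a constant. The ideal weights therefore satisfy $\|f_{\theta^\circ}-\mu\|_2^2\le5\eta^2$, and so $\|f_{\theta^\circ}-Q^*\|_2\le4\eta$. Since the action is uniform,
$$\mathbb E\max_a|f_{\theta^\circ}(s_h,a)-Q^*(s_h,a)|\le4\sqrt A\,\eta.$$
By (1), the greedy policy loses at most $8H\sqrt A\,\eta=\varepsilon$.

Here $\gamma=\eta^2\rho/(16Hp^2K^2)$ and $\ln|\Theta|\le p\ln(2K+1)$. Summing the sample size of Theorem 3.4 over the layers gives the stated count. ∎

### E.2 Proof of Theorem 4.5

*Construction.* Let $L=2^{\lfloor p/10\rfloor}$ and $N=100L^3$. Choose distinct strings $x_{j,i}\in\{0,1\}^p$ uniformly at random, for $1\le j\le L$ and $1\le i\le N$. Give $x_{j,i}$ the hidden level $\ell(x_{j,i})=j$, and give all other strings level $0$. Add a public symbol $\top$ of level $L+1$. For $\theta\in\{0,1\}^p\cup\{\top\}$ and $a\in\{0,1\}$, define
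$$f_\theta(x,a)=\mathbf 1\big\{a=\mathbf 1\{\ell(x)\ge\ell(\theta)\}\big\}.$$
The initial state is $x_{j,i}$ for a uniform index $(j,i)$. The reward is $f_\theta(x,a)$ for any $\theta$ of level $L/2+1$.

*Part 1.* On a given sample, $\theta$ predicts like the lowest sample point whose level is at least $\ell(\theta)$, or like $\top$ if there is none. So $m+1$ parameters realize all patterns. Each reward reveals the correct action. By the usual finite-class bound, any parameter consistent with $O((p+\log(1/\delta))/\varepsilon)$ episodes gives an $\varepsilon$-optimal policy with probability $1-\delta$.

*Part 2.* For a policy $\pi$, let $P_j=\frac1N\sum_i\pi(1\mid x_{j,i})$. Call $j$ a *jump* if $P_{j+1}-P_j\ge1/(2L)$. If $\pi$ is $1/4$-optimal, the mean of $P_j$ over the upper half of the levels exceeds its mean over the lower half by at least $1/2$. So $\pi$ has a jump.

Draw the indices of each run's $T$ episodes in advance. We claim that for each $j<L$ and each run,

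$$\Pr[\,j\text{ is a jump and no episode has level }j\text{ or }j+1\,]\le4L^2/N+24TN^22^{-p}.\tag{7}$$

Fix the run's coins and episode indices, with none at these two levels. Fix also the strings at all other positive levels. Let $Z$ be the set of remaining strings, so $|Z|\ge2^{p-1}$. The $2N$ strings at levels $j$ and $j+1$ form a uniformly random ordered subset $Y$ of $Z$.

Run the algorithm with all of $Z$ set to level $0$. It returns a fixed program $\Pi$, and its queries involve at most $2T$ strings. The real run returns $\Pi$ too unless one of these strings is in $Y$. That has probability at most $4TN/|Z|$.

For $x\in Z$, let $c(x)$ be the probability of action $1$ that $\Pi$ computes at $x$ when $x$ has level $j$ and the rest of $Z$ has level $0$. If $x\in Y$, the real computation also gives $c(x)$ unless it queries another string of $Y$. This is because every level other than $j$ and $j+1$ compares with these two in the same way. For each of the $2N$ strings, the exception has probability at most $4TN/|Z|$.

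Outside an event of probability $24TN^22^{-p}$, both $P_j$ and $P_{j+1}$ are therefore averages of the fixed function $c$ over uniform $N$-subsets of $Z$. These two averages have equal means and variances at most $1/(4N)$, so their difference has second moment at most $1/N$. Chebyshev's inequality proves (7).

If the two runs return the same $1/4$-optimal function, they have a common jump. Outside the events in (7), they then have episodes whose levels differ by at most one. Such a pair of episodes exists with probability at most $3T^2/L$. For $T\le\sqrt L/10$, the probability of success is thus at most
$$3T^2/L+2L\big(4L^2/N+24TN^22^{-p}\big)\le0.11+o(1).$$
For some choice of the strings it is below $1/2$. ∎

## F Proofs of Section 4.4

We use the main lower bound of [WSG22]. For MDPs with linear $Q^*$, rewards in $[0,1]$, constant $B$ and $A\ge\min(d^{1/4},H^{1/2})$, planning to a suitable constant accuracy requires $2^{\Omega(\min(d^{1/4},H^{1/2}))}$ simulator calls. Consequently, the class of all MDPs satisfying Assumption 2.1 has no learner with polynomial $n(\eta)$. By (1), running such a learner afresh from each state encountered would give a polynomial planner.

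*Proof of Proposition 4.6.* Let $M$ satisfy Assumption 2.1 and have optimal value $v^*$. For $G\subseteq\{0,1\}^{2\ell}$ of size $2^\ell$, define $M_G$ as follows.

- The parities of the first $2\ell$ actions spell a word.
- If the word is in $G$, the agent receives a Bernoulli reward of mean $v^*$ and then idles. Otherwise it plays an episode of $M$.
- In both cases a final state, with no reward, displays a uniform element of $G$.

During spelling and at the Bernoulli step, $Q^*=v^*$. One extra feature, which does not depend on $G$, therefore makes $Q^*$ linear. After one episode, spelling the displayed word is an optimal policy.

Suppose an algorithm replicably $(\varepsilon,1/10)$-solves this class with polynomially many episodes $T$. Choose $\ell$ of logarithmic size with $2^\ell\ge1000T^2$, and draw $G$ uniformly.

Given one run's history, $G$ is uniform among the sets consistent with it. Any word that the run has neither tried nor seen is therefore in $G$ with probability at most $2^\ell/(2^{2\ell}-2T)\le2^{1-\ell}$. Let $U_i$ be the set of words that run $i$ tries or sees. By union bounds and Markov's inequality, the following all hold except with probability $(4T+T^2+16)2^{-\ell}<0.03$.

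- Neither run tries a word of $G$ before seeing it displayed.
- No word is displayed to both runs.
- For each $i$, the policy of run $i$ spells a word of $G\setminus U_i$ with probability at most $1/4$.

The first two statements give $G=(G\setminus U_1)\cup(G\setminus U_2)$. If the two policies coincide, they spell a word of $G$ with probability at most $1/2$. So with probability at least $0.87$, the first run's policy is $\varepsilon$-optimal and enters $M$ at least half the time. Conditioned on entering, it is a $2\varepsilon$-optimal policy for $M$.

We can draw $G$ and simulate this run from episodes of $M$, provided we know $v^*$. Try every multiple of $1/(100T)$ in $[0,1]$ in its place, stopping each attempt after $T$ episodes. One attempt is within $0.01$ of the true run in total variation. Repeat $O(\log(2/\varepsilon))$ times and select the best resulting policy by rollouts. This is a learner with polynomial sample complexity for all MDPs satisfying Assumption 2.1, a contradiction. ∎
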